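# A generalized inverse algorithm that approximates every threshold function in a polylogarithmic number of iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm of the Ho-Kashyap type is analyzed for the linear inequalities $Aw>0$. It uses one fixed generalized inverse and a logistic criterion function, and at each step it readjusts the scalars of all earlier corrections. When $A$ represents the truth table of a threshold function, less than a fraction $\varepsilon$ of the inequalities remain violated after $O(\log^7(1/\varepsilon))$ iterations. The bound depends neither on the number $r$ of variables nor on the size of the weights. The best earlier bound with these two properties appears to be $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. The same analysis shows that threshold functions can be learned from noiseless, uniformly distributed examples in $(r^2/\varepsilon)\log^{O(1)}(1/\varepsilon)$ real operations, which is nearly linear in the size of the sample.

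## INTRODUCTION

The synthesis of a threshold element and the training of a linear classifier both come down to a set of inequalities

$$Aw>0, \tag{1}$$

where $A$ is an $N$ by $n$ matrix with rows $a_i^t$. For a switching function $f:\{-1,1\}^r\to\{-1,1\}$, one has $n=r+1$ and $N=2^r$, and the rows are $f(x)(1,x^t)$. This matrix will be called the matrix of $f$. The function is a threshold function exactly when (1) is consistent.

Ho and Kashyap [2] solve (1) by repeated use of a single generalized inverse $A^\#$. Geary and Li [1] sought to accelerate that iteration. They replaced its quadratic criterion by a sum of terms $4\cosh^2\frac12y_i$ and optimized the scalar which multiplies the latest correction. On a function of eight variables, this reduced 229 iterations to 10. They proved no rate, and it remained open how fast such an algorithm can be on all threshold functions.

In this paper, the optimization is extended from the latest scalar to all the scalars, and a logistic criterion is used. The following results are proved.

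1. Suppose that the second moment matrix of every sufficiently large collection of rows is bounded and has only a few small eigenvalues. Then the iteration bound is nearly logarithmic in the reciprocal of the penalty placed on the weights, and it does not otherwise involve $N$ or $n$ (Theorem I).
2. For the matrix of any switching function, $O(\ln^7(1/\varepsilon))$ iterations either give a vector violating fewer than $\varepsilon N$ inequalities or prove that (1) is inconsistent (Theorem II).
3. Every threshold function can be learned to error $\varepsilon$, as a threshold function, from noiseless uniform examples. Up to powers of $\ln(1/\varepsilon)$, this takes $n^2/\varepsilon$ real operations, and it can be done either in parallel depth $\ln n$ or with working storage $n$ (Theorem III).

By comparison, an example shows that the Ho-Kashyap algorithm can require on the order of $1/(\varepsilon\ln(1/\varepsilon))$ iterations. The same holds for the algorithm of [1] with its scalar $1/\cosh y_{\max}$.

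Earlier bounds are of two kinds. Those for perceptron and gradient methods, including accelerated and fully corrective ones, grow as a power of the size of the weights [3-5]. For general matrices, deterministic methods based on matrix-vector products cannot avoid such a dependence [6]. For threshold functions, the weights needed for accuracy $\varepsilon$ can be as large as $(1/\varepsilon)^{c\log\log(1/\varepsilon)}$ [7,8], so these bounds are not even polynomial in $1/\varepsilon$. The algorithm of De, Diakonikolas, Feldman and Servedio [8] takes $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ iterations, and $\tilde O(n^2)(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ time.

Ellipsoid and interior point methods depend logarithmically on the weights, but their iteration bounds grow as a power of $n$. For a dense sample, the method of [9] takes $\tilde O(Nn+n^{2.5})$ operations. At $\varepsilon=n^{-1/4}$, for instance, this is $\tilde O(n^{2.5})$, the bound of [8] is superpolynomial, and Theorem III gives $\tilde O(n^{2.25})$. Localization methods [10] need only $O(\log(1/\varepsilon))$ stages, but they rely on anti-concentration properties which fail on the cube. The recent polynomial-time algorithms [11,12] address noisy labels, which are not the subject here.

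The ingredients of the algorithm are classical. The use of a fixed least squares matrix with the logistic criterion is due to Böhning and Lindsay [13]. Minimization over earlier directions goes back at least to Cragg and Levy [14], and its rate on general smooth convex functions is treated in [15,16]. What is new is the rate proved here. Its main tool, Lemma 3, extends to nonquadratic functions the theorem that conjugate gradients are only briefly delayed by a few small eigenvalues [17].

## DEVELOPMENT OF THE TWO-CLASS ALGORITHM

Write $\langle z_i\rangle=N^{-1}\sum_{i=1}^N z_i$. Let

$$\phi(y)=\ln(1+e^{-y})=\tfrac12\ln\!\left(4\cosh^2\tfrac12y\right)-\tfrac12y,$$

and, for a small $\lambda>0$, take the criterion function

$$J(w)=\langle\phi(a_i^tw)\rangle+\tfrac\lambda2\|w\|^2,\qquad J^*=\min_wJ(w). \tag{2}$$

A violated inequality has $\phi(a_i^tw)\ge\ln2$. Hence

$$\text{the fraction of inequalities violated by }w\text{ is at most }J(w)/\ln2. \tag{3}$$

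Put $h(y)=-\phi'(y)=1/(1+e^y)$, so that $\phi''=h(1-h)\le\frac14$. The algorithm is

$$\begin{cases}w(0)=0,\\ h_i(k)=h(a_i^tw(k)),\qquad i=1,\dots,N,\\ u(k)=N^{-1}A^th(k),\\ w(k+1)=w(k)+\sum_{j=0}^k p_j(k)\,u(j),\end{cases} \tag{4}$$

where the scalars $p_0(k),\dots,p_k(k)$ are chosen to minimize $J(w(k+1))$ to within a tolerance $\tau$.

For the matrix of a switching function, $A^tA=NI$, and so $u(k)=A^\#h(k)$. Any matrix of full column rank can be brought to this form by a change of variables. The analysis does not require $A^tA=NI$, however, so no inverse has to be formed for sampled patterns.

For a vector $\omega\in[0,1]^N$, let $M_\omega=\langle\omega_ia_ia_i^t\rangle$.

*Definition:* Let $0<\rho\le1$ and $0<\alpha\le1\le\beta$, and let $d\ge0$ be an integer. The matrix $A$ is *spread at level $\rho$*, with parameters $(d,\alpha,\beta)$, if for every $\omega\in[0,1]^N$ with $\langle\omega_i\rangle\ge\rho$,

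1) no eigenvalue of $M_\omega$ exceeds $\beta\langle\omega_i\rangle$; and

2) at most $d$ eigenvalues of $M_\omega$ are less than $\alpha\langle\omega_i\rangle$.

The exceptional eigenvalues may be zero, and their eigenvectors may vary with $\omega$. The definition is unaffected by the signs of the rows. By increasing $\omega$ when its mean is below $\rho$, one obtains

$$\|M_\omega\|\le\beta\max(\rho,\langle\omega_i\rangle)\qquad\text{for all }\omega\in[0,1]^N. \tag{5}$$

## THEOREM I

Three lemmas precede the theorem. For real $y$ and $y'$, define

$$D(y',y)=\phi(y')-\phi(y)-\phi'(y)(y'-y),$$

$$\psi(y)=\left(\sqrt{h(y)},\sqrt{1-h(y)}\right),\qquad\delta(y',y)=\|\psi(y')-\psi(y)\|.$$

Then $\delta$ is a metric, and $\delta\le\sqrt2$.

*Lemma 1:* With $\delta=\delta(y',y)$,

1) $D(y',y)\ge\delta^2$;

2) $|\sqrt{\phi''(y')}-\sqrt{\phi''(y)}|\le\delta$;

3) $|h(y')-h(y)|\le\delta\,(3\sqrt{\phi''(y)}+\delta)$.

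*Proof:* Write $h=h(y)$ and $\tilde h=h(y')$. Since $\phi(y')=-\ln(1-\tilde h)$ and $y'=\ln((1-\tilde h)/\tilde h)$,

$$\phi(y')+hy'=-h\ln\tilde h-(1-h)\ln(1-\tilde h). \tag{6}$$

Therefore

$$D(y',y)=-h\ln\frac{\tilde h}{h}-(1-h)\ln\frac{1-\tilde h}{1-h}.$$

The inequality $\ln z\le2(\sqrt z-1)$ gives $D(y',y)\ge2-2\psi(y)^t\psi(y')=\delta^2$, which is part 1.

The number $\sqrt{\phi''}$ is the product of the two coordinates of $\psi$. This product has a gradient of norm at most one on the unit disc, which gives part 2.

If $h\le\frac12$, factoring a difference of squares gives $|\tilde h-h|\le\delta(2\sqrt h+\delta)$, and $h\le2\phi''(y)$. If $h>\frac12$, the same argument applies to $1-h$. This proves part 3.

The next lemma shows that, at a minimizer over a subspace, the mean curvature cannot be much smaller than the criterion itself.

*Lemma 2:* Let $v$ minimize $J$ on a linear subspace $V$, and let $\Omega=\langle\phi''(a_i^tv)\rangle$. Then

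$$J(w)-J(v)=\langle D(a_i^tw,a_i^tv)\rangle+\tfrac\lambda2\|w-v\|^2\qquad\text{for all }w\in V, \tag{7}$$

and

$$J(v)\le3\Omega\ln(1/\Omega)\le e\sqrt\Omega. \tag{8}$$

*Proof:* The gradient at $v$ is orthogonal to $V$, which gives (7). Its orthogonality to $v$ gives $\langle h(y_i)y_i\rangle=\lambda\|v\|^2$, where $y_i=a_i^tv$. Hence

$$J(v)\le\langle\phi(y_i)+h(y_i)y_i\rangle.$$

By (6), each term on the right is the binary entropy of $h(y_i)$. Put $z=\min(h(y_i),1-h(y_i))$ and $\omega=\phi''(y_i)$, so that $z\le2\omega\le\frac12$. The entropy is at most

$$z\ln\frac ez\le2\omega\ln\frac e{2\omega}\le3\omega\ln\frac1\omega.$$

Jensen's inequality gives the first part of (8). The second follows from $\sqrt\Omega\ln(1/\Omega)\le2/e$.

The third lemma holds for any convex function. The use of a sum of orthogonal gradients comes from the analysis of conjugate gradient methods in [15]. A determinant takes the place of the polynomials which are available in the quadratic case.

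*Lemma 3:* Let $F$ be convex and differentiable, let $q\ge2$ and $\ell\ge1$ be integers, and let $V_0\subseteq V_1\subseteq\dots\subseteq V_{q\ell}$ be linear subspaces. Suppose that $v_k$ minimizes $F$ on $V_k$, and put

$$F_k=F(v_k),\qquad g_k=-\nabla F(v_k),$$

$$\Delta_j=F_{j\ell}-F_{(j+1)\ell},\qquad s_j=v_{(j+2)\ell}-v_{j\ell}.$$

Let $L>0$ and $0<\lambda\le\mu$. Let $H$ be a symmetric matrix with no eigenvalue below $\lambda$ and at most $d$ eigenvalues below $\mu$. Assume that $\ell\ge9\sqrt{L/\mu}$ and that

a) $\operatorname{dist}(g_k,V_{k+1})\le\|g_k\|/\sqrt\ell$ for $0\le k<q\ell$;

b) $\|g_k\|^2\le L(F_k-F_{k+1})$ for $0\le k<q\ell$;

c) $s_j^tHs_j\le2(\Delta_j+\Delta_{j+1})$ for $0\le j\le q-2$.

Then

$$\Delta_{q-1}\le e^{-(q-1)}(\mu/\lambda)^{2d}\,\Delta_0. \tag{9}$$

*Proof:* If some $\Delta_j$ is zero, then b) shows that a global minimum has been reached, and $\Delta_{q-1}=0$. Assume therefore that every $\Delta_j$ is positive.

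Fix $j\le q-2$, and let $G=\sum g_k$, the sum being taken over $j\ell\le k<(j+1)\ell$. Since $g_k\perp V_k$, the projections of the vectors $g_k$ on the respective spaces $V_{k+1}$ are mutually orthogonal. By a), the Cauchy-Schwarz inequality and b),

$$\|G\|\le\Big(\sum\|g_k\|^2\Big)^{1/2}+\ell^{-1/2}\sum\|g_k\|\le2\sqrt{L\Delta_j}.$$

For each of these $k$, the vector $v_k-v_{j\ell}$ lies in $V_k$. Convexity then gives

$$g_k^ts_j=g_k^t(v_{(j+2)\ell}-v_k)\ge F_k-F_{(j+2)\ell}\ge\Delta_{j+1}.$$

Since $G\perp V_{j\ell}$, the distance $\sigma_j$ from $s_j$ to $V_{j\ell}$ satisfies

$$\sigma_j\ge\frac{G^ts_j}{\|G\|}\ge\frac{\ell\,\Delta_{j+1}}{2\sqrt{L\Delta_j}}.$$

Call the index $j$ *slow* if $e\Delta_{j+1}\ge\Delta_j$. For a slow index, c) and the inequality $81>8e(1+e)$ give

$$\frac{\mu\sigma_j^2}{s_j^tHs_j}\ge\frac{\mu\ell^2}{8L}\cdot\frac{\Delta_{j+1}}{\Delta_j+\Delta_{j+1}}\cdot\frac{\Delta_{j+1}}{\Delta_j}\ge\frac{e\Delta_{j+1}}{\Delta_j}. \tag{10}$$

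Let $I$ be the set of slow indices of one parity, and let $S$ be the matrix with columns $s_j$, $j\in I$. If $i<j$ both belong to $I$, then $s_i\in V_{j\ell}$. Hence

$$\det S^tS\ge\prod_{j\in I}\sigma_j^2>0.$$

By interlacing, the restriction of the form $H$ to the column space of $S$ has no eigenvalue below $\lambda$ and at most $d$ below $\mu$. Together with Hadamard's inequality, this yields

$$(\lambda/\mu)^d\prod_{j\in I}\mu\sigma_j^2\le\det S^tHS\le\prod_{j\in I}s_j^tHs_j.$$

By (10), the product of the factors $e\Delta_{j+1}/\Delta_j$ over $I$ is at most $(\mu/\lambda)^d$. This is also true when $I$ is empty. It holds for both parities, and the factors belonging to indices which are not slow are less than one. The product over all $j$ telescopes to $e^{q-1}\Delta_{q-1}/\Delta_0$, and (9) follows.

*Theorem I:* Let $0<\varepsilon,\lambda\le\frac13$ and $m=\ln(1/\varepsilon)$. Suppose that $A$ is spread at level $\rho=\varepsilon/(48m)$ with parameters $(d,\alpha,\beta)$. Let $\ell=\lceil102\sqrt{\beta/\alpha}\,\rceil$, and let $q=2^\nu$ be the least power of two with

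$$q>1+(2d+2)\ln(1/\lambda)+\ln(10\beta). \tag{11}$$

Run the algorithm (4) with tolerance $\tau=\lambda^2/(4\beta\ell)$ for

$$T=\lceil48m^2(\nu+1)^2\rceil\,q\,\ell \tag{12}$$

iterations. Then, whether or not (1) is consistent,

$$J(w(T))\le\max(\varepsilon,J^*)+\lambda. \tag{13}$$

*Proof:* Let $V_k$ be the span of $u(0),\dots,u(k-1)$, and let $v_k$ be the exact minimizer of $J$ on $V_k$. Put $J_k=J(v_k)$ and $g_k=-\nabla J(v_k)$. The numbers $J_k$ do not increase, $J_k\le\ln2$, and $J(w(k))\le J_k+\tau$.

If $\|g_k\|\le\lambda$, strong convexity gives $J_k\le J^*+\lambda/2$. Since $\tau\le\lambda/2$, it suffices to contradict the assumption that

$$J_k>\varepsilon\quad\text{and}\quad\|g_k\|>\lambda\qquad\text{for all }k\le T. \tag{14}$$

Divide the iterations into stages of length $q\ell$. Consider one stage, and renumber its indices as $0,\dots,q\ell$. Put $\Omega=\langle\phi''(a_i^tv_0)\rangle$ and $\Delta=J_0-J_{q\ell}$. By (8) and (14), $e\sqrt\Omega>\varepsilon$, so that $\ln(1/\Omega)\le2m+2\le4m$. A second use of (8) gives

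$$\Omega\ge\frac{J_0}{12m}\ge4\rho. \tag{15}$$

It will be shown that

$$\Delta>\frac{\Omega}{4(\nu+1)^2}. \tag{16}$$

Suppose that (16) fails. Parts 1 to 3 verify the hypotheses of Lemma 3 with $F=J$. Write $\delta_i(k,k')=\delta(a_i^tv_k,a_i^tv_{k'})$. By (7) and Lemma 1,

$$\langle\delta_i(k,k')^2\rangle+\tfrac\lambda2\|v_k-v_{k'}\|^2\le J_k-J_{k'}\qquad\text{for }k\le k'. \tag{17}$$

*Part 1: Hypothesis a).* By (5), the Hessian of $J$ has norm at most $\beta/4+\lambda\le2\beta$. The gradient at $v_k$ is orthogonal to $w(k)-v_k$. The standard inequality for a convex function with Lipschitz gradient therefore gives

$$\|\nabla J(w(k))-\nabla J(v_k)\|^2\le4\beta\,[J(w(k))-J_k]\le\lambda^2/\ell.$$

The vector $-\nabla J(w(k))=u(k)-\lambda w(k)$ lies in $V_{k+1}$. Together with (14), this proves a).

*Part 2: Hypothesis b).* Fix $k$, write $\delta_i=\delta_i(k,k+1)$, and put

$$\xi_i=\left(3\sqrt{\phi''(a_i^tv_k)}+\delta_i\right)^2\le9.$$

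Since (16) fails and $\nu\ge1$, one has $\sqrt\Delta\le\frac14\sqrt\Omega$. Part 2 of Lemma 1, Minkowski's inequality and (17) give

$$\langle\xi_i\rangle^{1/2}\le3(\sqrt\Omega+\sqrt\Delta)+\sqrt\Delta\le4\sqrt\Omega.$$

Applying (5) to $\xi/9$ and using (15), one obtains $\langle\xi_i(a_i^t\theta)^2\rangle\le16\beta\Omega$ for every unit vector $\theta$. Now

$$g_k-g_{k+1}=\big\langle[h(a_i^tv_k)-h(a_i^tv_{k+1})]\,a_i\big\rangle-\lambda(v_k-v_{k+1}).$$

By part 3 of Lemma 1, the Cauchy-Schwarz inequality and (17),

$$\begin{aligned}\|g_k-g_{k+1}\|&\le\sqrt{16\beta\Omega\,\langle\delta_i^2\rangle}+\lambda\|v_k-v_{k+1}\|\\&\le\sqrt{(16\beta\Omega+2\lambda)(J_k-J_{k+1})}.\end{aligned}$$

The vectors $g_k$ and $g_k-g_{k+1}$ have the same projection on $V_{k+1}$. By a), its squared norm is at least $\frac12\|g_k\|^2$. Thus b) holds with

$$L=32\beta\Omega+4\lambda.$$

*Part 3: Hypothesis c).* One matrix $H$ must serve for the whole stage. It is obtained by the dyadic argument of Rademacher and Menshov. For $0\le b\le\nu$, divide $[0,q\ell]$ into consecutive intervals $[k,k']$ of length $2^b\ell$, and put

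$$Z_{ib}=\Big(\sum_{[k,k']}\delta_i(k,k')^2\Big)^{1/2}.$$

By (17), $\langle Z_{ib}^2\rangle\le\Delta$. Every interval $[0,j\ell]$ with $j\le q$ is a union of consecutive intervals of this kind, with at most one of each length. Hence $\delta_i(0,j\ell)\le\sum_bZ_{ib}$. Define

$$\omega_i=\min_{0\le j\le q}\phi''(a_i^tv_{j\ell}).$$

Part 2 of Lemma 1 gives $\sqrt{\phi''(a_i^tv_0)}\le\sqrt{\omega_i}+\sum_bZ_{ib}$. Since (16) fails,

$$\langle\omega_i\rangle^{1/2}\ge\sqrt\Omega-(\nu+1)\sqrt\Delta\ge\tfrac12\sqrt\Omega.$$

Thus $\langle\omega_i\rangle\ge\Omega/4\ge\rho$. Put

$$H=M_\omega+\lambda I,\qquad\mu=\tfrac14\alpha\Omega+\lambda.$$

Because $A$ is spread, $H$ has at most $d$ eigenvalues below $\mu$.

The function $\phi''$ is unimodal, so its minimum on an interval is attained at an endpoint. It is therefore at least $\omega_i$ between $a_i^tv_{j\ell}$ and $a_i^tv_{(j+2)\ell}$. Taylor's formula and (7) give $\Delta_j+\Delta_{j+1}\ge\frac12s_j^tHs_j$, which is c).

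*Part 4: Conclusion.* One has $L/\mu\le128\beta/\alpha$, so that $\ell\ge9\sqrt{L/\mu}$. Also $\mu\le1$, $\Delta_0\le1$ and $L\le10\beta$. By (14), b) and Lemma 3,

$$\frac{\lambda^2}{10\beta}\le\Delta_{q-1}\le e^{-(q-1)}\lambda^{-2d}.$$

This contradicts (11), and (16) is established.

By (15) and (16), every stage multiplies $J_k$ by at most $1-1/[48m(\nu+1)^2]$. After the $\lceil48m^2(\nu+1)^2\rceil$ stages, one has $J_T\le e^{-m}\ln2<\varepsilon$. This contradicts (14) and proves the theorem.

*The choice of the scalars*

Arithmetic, comparisons, square roots, exponentials and logarithms are each counted as one real operation.

Keep an orthonormal basis $B$ of $V_k$. The minimizer $v_k$ lies in the ball of radius $\sqrt{2/\lambda}$, on which $0\le J\le2+\sqrt{2\beta/\lambda}$. The ellipsoid method [15], applied in at most $k$ variables, attains the tolerance $\tau$ with $O(k^2\ln(1/\tau))$ evaluations of the function and its gradient. It uses $O(k^2)$ further operations per evaluation.

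If the matrix $AB$ is stored, each evaluation takes $O(Nk)$ operations, and each iteration of (4) multiplies only once by $A$ and once by $A^t$. The total number of operations is

$$O\big(TNn+T^4N\ln(1/\tau)\big), \tag{18}$$

and the parallel depth is $O(T^3\ln(1/\tau)\ln(2Nn))$.

Alternatively, each evaluation may be made by one pass over the rows. There are then $O(T^3\ln(1/\tau))$ passes, each taking $O(Nn)$ operations, and the working storage is $O(Tn)$ numbers.

## APPLICATION TO SWITCHING FUNCTIONS

A large set of vertices of the cube can lie in a hyperplane, so its second moment matrix can be singular. The next lemma shows that only a few directions can degenerate at the same time.

*Lemma 4:* Let $0<\rho\le\frac12$ and $\alpha=1/16$. There are $d,\beta=O(\ln(1/\rho))$, depending only on $\rho$, with the following properties.

1) The matrix of every switching function is spread at level $\rho$.

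2) Let the rows of $A$ be $\pm(1,x_i^t)$, with arbitrary signs. Let the $x_i$ be independent, and either all uniform on the cube or all standard normal. If $\rho N\ge8nd\ln(1+8\sqrt\beta)$, then $A$ is spread at level $\rho$ with probability at least $1-2e^{-\rho N/8}$.

*Proof:* All quantities below are even functions of each row. One may therefore replace a random row by a vector $a$ with independent symmetric coordinates of variance one, satisfying $Ee^{s\theta^ta}\le e^{s^2/2}$ for unit vectors $\theta$. Averaging over a normal variable $s$ of variance $\frac12$ gives $E\exp((\theta^ta)^2/4)\le\sqrt2$. With $K=4\ln(\sqrt2/\rho)$ and $z_+=\max(z,0)$, it follows that

$$E\exp\left(\tfrac14[(\theta^ta)^2-K]_+\right)\le1+\rho. \tag{19}$$

Call an $n$ by $d$ matrix with orthonormal columns a frame. The Hanson-Wright inequality [18] gives an absolute constant $c>0$ such that $\Pr(\|U^ta\|^2<d/2)\le2e^{-cd}$ for every frame $U$. Take

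$$d=\lceil c^{-1}\ln(16/\rho)\rceil,\qquad\beta=2(K+8),$$

so that this probability is at most $\rho/8$. If $d>n$, condition 2) of the definition is automatic and frames may be ignored.

Choose a $\frac14$-net of the unit sphere with at most $9^n$ points. Choose also a net of the frames, of radius $\sqrt d/(4\sqrt\beta)$ in the Frobenius norm, with at most $(1+8\sqrt\beta)^{nd}$ points. Consider the conditions

$$\big\langle[(\theta^ta_i)^2-K]_+\big\rangle\le8\rho,\qquad\#\{i:\|U^ta_i\|^2<d/2\}\le\tfrac12\rho N, \tag{20}$$

for all $\theta$ and $U$ in these nets.

In case 1), the averages over the rows are exact expectations, and (20) follows from (19) and the choice of $d$. In case 2), the exponential Markov inequality bounds the probability of failure by $(1+\rho)^Ne^{-2\rho N}\le e^{-\rho N}$ for each $\theta$. For each $U$ it gives the bound

$$\exp\left[\tfrac18(e-1)\rho N-\tfrac12\rho N\right]\le e^{-\rho N/4}.$$

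A union bound shows that (20) holds with the stated probability.

Assume (20), and let $\bar\omega=\langle\omega_i\rangle\ge\rho$. On the first net,

$$\theta^tM_\omega\theta\le K\bar\omega+8\rho\le(K+8)\bar\omega.$$

The norm of $M_\omega$ is at most twice the maximum on this net, so $\|M_\omega\|\le\beta\bar\omega$. On the second net,

$$\|M_\omega^{1/2}U\|_F^2\ge(\bar\omega-\tfrac12\rho)\,d/2\ge\bar\omega d/4.$$

Since $\|M_\omega^{1/2}\|\le\sqrt{\beta\bar\omega}$, every frame satisfies $\|M_\omega^{1/2}U\|_F\ge(\frac12-\frac14)\sqrt{\bar\omega d}$. Thus there cannot be $d$ orthonormal eigenvectors whose eigenvalues are all below $\bar\omega/16$. This proves the lemma.

For these matrices, with any assignment of signs, the bound (12) becomes

$$T=O\big(m^{7/2}\Lambda\ln^2(2m\Lambda)\big),\qquad\Lambda=\ln(1/\lambda). \tag{21}$$

The usual bound for accelerated gradient descent on (2) grows as $\lambda^{-1/2}$.

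It remains to choose $\lambda$. The following result is Theorem 7 of [8], in the numbering of the arXiv version.

*There are absolute constants $c_0,\gamma_0>0$ with the following property. Let $f$ be a threshold function and let $\tilde f:\{-1,1\}^r\to[-1,1]$. If, for uniform $x$,*

$$\big\|E[(f(x)-\tilde f(x))(1,x^t)]\big\|\le\gamma\le\gamma_0,$$

*then $E|f-\tilde f|\le\exp(-c_0\ln^{1/3}(1/\gamma))$.*

*Lemma 5:* There is an absolute constant $C_1\ge1$ such that, for $0<\eta\le\frac13$ and $\lambda=\exp(-C_1\ln^3(1/\eta))$, the matrix of every threshold function has $J^*\le\eta$.

*Proof:* Let $v$ minimize $J$, and put $h_i=h(a_i^tv)$. Then $\langle h_ia_i\rangle=\lambda v$. This vector has norm at most $\sqrt{2\lambda}$, because $\frac\lambda2\|v\|^2\le J(0)<1$.

Apply the quoted result to $\tilde f(x_i)=f(x_i)(1-h_i)$, with $\gamma=\sqrt{2\lambda}$. For sufficiently large $C_1$, it gives $\langle h_i\rangle\le(\eta/e)^2$. Since $\phi''\le h$, inequality (8) yields $J^*\le\eta$.

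*Theorem II:* For $0<\varepsilon\le\frac13$, there are $\lambda$, $\tau$ and $T=O(\ln^7(1/\varepsilon))$, depending only on $\varepsilon$, such that the following holds for the matrix of every switching function of any number of variables.

1) If (1) is consistent, then $J(w(T))\le\varepsilon/2$. Whenever this inequality holds, $w(T)$ violates fewer than $\varepsilon N$ inequalities.

2) If $J(w(T))>\varepsilon/2$, then (1) is inconsistent and $J(w(T))\le J^*+\lambda$. This outcome always occurs when every vector violates at least $\varepsilon N$ inequalities.

*Proof:* Take $\lambda$ from Lemma 5 with $\eta=\varepsilon/4$, so that $\lambda\le\varepsilon/4$. By Lemma 4, Theorem I applies with $\varepsilon/4$ in place of $\varepsilon$, and it gives

$$J(w(T))\le\max(\varepsilon/4,J^*)+\lambda.$$

Both parts follow from this inequality, Lemma 5 and (3). Since $\Lambda=O(m^3)$, equation (21) gives $T=O(m^{13/2}\ln^2(2m))=O(\ln^7(1/\varepsilon))$.

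## APPLICATION TO PATTERN RECOGNITION

When $r$ is large, the truth table is replaced by a sample.

*Theorem III:* There are absolute constants $C$ and $c$ with the following property. Let $f$ be a threshold function of $r=n-1\ge1$ variables, let $0<\varepsilon\le\frac13$, and put $m=\ln(1/\varepsilon)$. Form $A$ from $N=\lceil Cnm^3/\varepsilon\rceil$ rows $f(x_i)(1,x_i^t)$, where the $x_i$ are independent and uniform on the cube. For suitable $\lambda$, $\tau$ and $T=O(m^7)$, depending only on $\varepsilon$:

1) With probability at least $1-\varepsilon$, the threshold element with weights $w(T)$ disagrees with $f$ on at most a fraction $\varepsilon$ of the whole cube.

2) The computation takes $O(n^2m^c/\varepsilon)$ real operations. Within this bound, it can be carried out either in parallel depth $O(m^c\ln n)$, or in $O(m^c)$ passes over the sample with working storage of $O(nm^c)$ numbers.

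*Proof:*

*Part 1:* Take $\lambda$ from Lemma 5 with $\eta=\varepsilon^2/24$, so that $\lambda\le\varepsilon/8$. For sufficiently large $C$, each of the following three events fails with probability at most $\varepsilon/3$.

First, the criterion of the sample has $J^*\le\varepsilon/8$. Indeed, at the minimizer for the complete truth table its expectation is at most $\eta$, and Markov's inequality applies.

Second, $A$ is spread at the level $\rho$ required by Theorem I for accuracy $\varepsilon/8$. Here $\rho$ is of order $\varepsilon/m$, and $d\ln(1+8\sqrt\beta)=O(m^2)$. Thus $\rho N$ is a large multiple of $nm^2$, and Lemma 4 applies.

Third, every set $\{x:f(x)(1,x^t)w\le0\}$ of probability greater than $\varepsilon$ contains more than $\varepsilon N/2$ sample points. These sets form a class of Vapnik-Chervonenkis dimension at most $n$. For such a class, the assertion holds with probability at least $1-\zeta$ once $N$ exceeds a constant multiple of $\varepsilon^{-1}(n\ln(1/\varepsilon)+\ln(1/\zeta))$ [19].

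On the first two events, Theorem I gives $J(w(T))\le\varepsilon/4$, with $T=O(m^7)$ by (21). By (3), fewer than $\varepsilon N/2$ sampled inequalities are violated. The third event then gives the conclusion.

*Part 2:* One has $T=O(m^7)$ and $\ln(1/\tau)=O(m^3)$. The assertions follow from (18) and the counts given with it.

## EXAMPLE

Let $r\ge3$, and let $f$ equal $1$ only at $x=(1,\dots,1)$. The algorithms of [1,2] keep a positive vector $b(k)$ and put

$$w(k)=A^\#b(k),\qquad y(k)=Aw(k)-b(k),\qquad b(k+1)=b(k)+z(k).$$

Consider any rule for which

$$0\le z_i(k)\le2\max(y_i(k),0). \tag{22}$$

This includes the Ho-Kashyap rule $z=p(y+|y|)$ with $0<p\le1$. It also includes the rule of [1] with $p=1/\cosh y_{\max}$, where $y_{\max}=\max_i|y_i|$. In that rule, $z_i=2\sinh y_i/\cosh y_{\max}\le2\tanh y_i$ when $y_i>0$, and $z_i=0$ otherwise.

Let every component of $b(0)$ equal some $b_0>0$. Let $e_*$ be the unit vector corresponding to the single positive pattern, and let $P=AA^\#$. Then $\|Pe_*\|^2=e_*^tPe_*=n/N$. Since

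$$b(0)=A(-b_0,0,\dots,0)^t+2b_0e_*,$$

one finds

$$e_*^tAw(0)=-b_0(1-2n/N),\qquad\|y(0)\|\le2b_0.$$

From $Py(k)=0$ and (22),

$$\begin{aligned}\|y(k+1)\|^2&=\|y(k)\|^2-2y(k)^tz(k)+\|z(k)\|^2-\|Pz(k)\|^2\\&\le\|y(k)\|^2-\|Pz(k)\|^2.\end{aligned}$$

Thus $\sum_k\|Pz(k)\|^2\le4b_0^2$. Each iteration adds $Pz(k)$ to $Aw$. By the Cauchy-Schwarz inequality, $k$ iterations increase $e_*^tAw$ by at most $2b_0\sqrt{kn/N}$. The inequality of the positive pattern therefore remains violated unless

$$k>\frac N{4n}\Big(1-\frac{2n}N\Big)^2\ge\frac N{4n}-1.$$

With $\varepsilon=2^{-r}$, these algorithms need more than

$$\frac1{4\varepsilon\log_2(2/\varepsilon)}-1$$

iterations to violate fewer than $\varepsilon N$ inequalities. For the two rules named above, adding variables on which $f$ does not depend changes nothing, since their weights remain zero. Theorem II attains the same accuracy in $O(\ln^7(1/\varepsilon))$ iterations for every threshold function.

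The optimum scalar in equation (26) of [1] need not satisfy (22), and no lower bound is claimed for it.

## EXTENSION TO THE MULTICLASS PROBLEM

Suppose that the vertices of the cube are divided into $R\ge2$ linearly separable classes. That is, there are vectors $w_1,\dots,w_R$ such that $(1,x^t)(w_j-w_l)>0$ whenever $x$ is in class $j$ and $l\ne j$.

*Corollary:* For $0<\varepsilon\le\frac13$, one linear discriminant for each pair of classes can be found in $O(\ln^7(R/\varepsilon))$ iterations per pair, such that, on all but a fraction $\varepsilon$ of the cube, the correct class wins all its comparisons.

*Proof:* For the pair $j,l$, keep in (2) only the terms belonging to these two classes, retain the divisor $N$, and set $h_i=0$ for the other rows. The omitted rows contribute zero to every average in Lemma 2 and in the proof of Theorem I, so both remain valid.

The retained rows belong to the matrix of the threshold function defined by $w_j-w_l$. Omitting terms can only decrease $J^*$, so Lemma 5 also remains valid. The proof of Theorem II, with $\varepsilon/R^2$ in place of $\varepsilon$, shows that fewer than $\varepsilon N/R^2$ retained inequalities are violated. Summing over the pairs gives the result.

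The pairwise discriminants obtained in this way need not be differences of $R$ common weight vectors.

## CONCLUSION

An iteration with one fixed generalized inverse can approximate every threshold function to error $\varepsilon$ in a number of steps polynomial in $\log(1/\varepsilon)$ alone. For an arbitrary switching function, the same number of steps gives either such an approximation or a proof that no exact realization exists. On noiseless uniform samples, the algorithm learns threshold functions in nearly linear time.

The gain comes from retaining the earlier corrections. While the criterion is nearly constant, its curvature can degenerate in only a few directions, and the determinant in Lemma 3 limits the delay which those directions can cause.

The exponent 7 and the numerical constants are not claimed to be the best possible, and no experiments are reported. It remains open whether a single optimized scalar per step gives a comparable rate, and whether the multiclass result can be obtained with $R$ common weight vectors.

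## REFERENCES

1 L C GEARY, C C LI
*An improved generalized inverse algorithm for linear inequalities and its applications*
Spring Joint Computer Conference 1970; SRCC Report 122, University of Pittsburgh

2 Y C HO, R L KASHYAP
*An algorithm for linear inequalities and its applications*
IEEE Transactions on Electronic Computers Vol EC-14 1965

3 N SOHEILI, J PEÑA
*A smooth perceptron algorithm*
SIAM Journal on Optimization Vol 22 2012

4 K AXIOTIS, M SVIRIDENKO
*Gradient descent converges linearly for logistic regression on separable data*
International Conference on Machine Learning 2023; arXiv:2306.14381

5 I KARMARKAR, L O'CARROLL, A SIDFORD
*Solving matrix games with near-optimal matvec complexity*
Preprint 2026

6 G KORNOWSKI, O SHAMIR
*The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria*
Conference on Learning Theory 2025

7 J HÅSTAD
*On the size of weights for threshold gates*
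SIAM Journal on Discrete Mathematics Vol 7 1994

8 A DE, I DIAKONIKOLAS, V FELDMAN, R A SERVEDIO
*Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces*
Journal of the ACM Vol 61 2014; arXiv:1206.0985

9 J VAN DEN BRAND, Y T LEE, Y P LIU, T SARANURAK, A SIDFORD, Z SONG, D WANG
*Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances*
Symposium on Theory of Computing 2021

10 P AWASTHI, M F BALCAN, P M LONG
*The power of localization for efficiently learning linear separators with noise*
Journal of the ACM Vol 63 2017

11 G CHANDRASEKARAN, A R KLIVANS, K STAVROPOULOS, A VASILYAN
*A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube*
arXiv:2511.07244, 2025

12 *Near-optimal robust learning of halfspaces over the hypercube*
arXiv:2612.31815, 2026

13 D BÖHNING, B G LINDSAY
*Monotonicity of quadratic-approximation algorithms*
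Annals of the Institute of Statistical Mathematics Vol 40 1988

14 E E CRAGG, A V LEVY
*Study on a supermemory gradient method for the minimization of functions*
Journal of Optimization Theory and Applications Vol 4 1969

15 A S NEMIROVSKY, D B YUDIN
*Problem complexity and method efficiency in optimization*
Wiley 1983

16 Y DRORI, A B TAYLOR
*Efficient first-order methods for convex minimization: a constructive approach*
Mathematical Programming Vol 184 2020

17 O AXELSSON, G LINDSKOG
*On the rate of convergence of the preconditioned conjugate gradient method*
Numerische Mathematik Vol 48 1986

18 M RUDELSON, R VERSHYNIN
*Hanson-Wright inequality and sub-gaussian concentration*
Electronic Communications in Probability Vol 18 2013

19 A BLUMER, A EHRENFEUCHT, D HAUSSLER, M K WARMUTH
*Learnability and the Vapnik-Chervonenkis dimension*
Journal of the ACM Vol 36 1989
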